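# On the Value of Super-Transfer: Learning Beyond Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A source distribution with transfer-exponent $\rho<1$ is known to speed up the learning of a VC class, a situation called *super-transfer*. We ask whether super-transfer can make an unlearnable class learnable, and if so, how small $\rho$ has to be.

We answer this for monotone classifiers on $\mathbb R^k$, a class of infinite VC dimension for every $k\ge2$. With noiseless labels and no other condition on the marginals, source data alone drive the target error to zero at a polynomial rate whenever $\rho<\sqrt{2/k}$. When $\rho\ge1/\lfloor\sqrt{k/2}\rfloor$, no amount of source and target data improves on random guessing in the worst case. The two thresholds coincide whenever $k/2$ is a perfect square.

Throughout, the source problem itself remains unlearnable. The choice of procedure matters: an arbitrary empirical risk minimizer needs $\rho<1/\lfloor k/2\rfloor$, while ours breaks ties through a small linear program and requires no knowledge of $\rho$. We also obtain the best lower-bound that holds for all classes of a given VC dimension when $\rho<1$.

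## 1 Introduction

Guarantees in transfer learning are usually obtained in two steps. One shows that the learner has small error under the source $P$, and then uses a relation between $P$ and the target $Q$ to convert this into small target error. The *transfer-exponent* $\rho$ of Hanneke and Kpotufe [1] is such a relation: it requires that excess errors satisfy $\mathcal E_Q(h)\lesssim\mathcal E_P(h)^{1/\rho}$ over a class $\mathcal H$. Given $n$ noiseless source points and VC dimension $d$, the two steps yield a target error of about $(d/n)^{1/\rho}$. For $\rho\ge1$ the VC dimension determines the minimax rates, up to logarithms.

The same work points out that $\rho<1$ can occur, and calls this *super-transfer*. The two-step argument suggests that super-transfer only improves rates, and is of no use when $d=\infty$. We show that it changes *which classes can be learned*. The reason is that the condition constrains every $h\in\mathcal H$, including classifiers much better than any the learner could find.

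Every class therefore has a *critical exponent* $\rho^*$, below which it becomes learnable. Our main result locates this exponent for the class $\mathcal M_k$ of classifiers on $\mathbb R^k$ that are nondecreasing in each feature:
$$\sqrt{2/k}\ \le\ \rho^*(\mathcal M_k)\ \le\ 1\big/\big\lfloor\sqrt{k/2}\big\rfloor\qquad(k\ge2).$$
Thus $\rho^*=1,\frac12,\frac13,\dots$ in dimensions $2,8,18,\dots$, and $1/\rho^*$ is determined to within less than $1$ in every dimension.

The square root has a combinatorial origin. The label of a target point $x$ is supported by source points below it if the label is positive, and above it if the label is negative. Super-transfer forces this support to be spread over many different sets of coordinates. Monotonicity forces every positive set to share two coordinates with every negative set. Once $1/\rho>\sqrt{k/2}$, there are too few coordinates for both labels to be plausible.

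We also address the following questions.

- **Choice of ERM.** The worst empirical risk minimizer (ERM) over $\mathcal M_k$ has target error $\min\{1,n^{\lfloor k/2\rfloor-1/\rho}\}$, up to logarithms. Its threshold is therefore of order $1/k$. (Section 6)
- **Role of the VC dimension.** For $\rho<1$, the best noiseless lower-bound valid for all classes of dimension $d\le n$ is $d/n^{1/\rho}$ rather than $(d/n)^{1/\rho}$. With noise, the dimension can drop out entirely. (Section 4, Appendix A.1)
- **Convex sets.** In two and three dimensions, convex sets are learnable at every $\rho<1$. In high dimension their critical exponent tends to $0$. (Appendix A.2)
- **Label noise.** Bounded source noise already makes $\mathcal M_2$ unlearnable from source data, at every $\rho>0$. (Appendix A.3)

**Related Work.** The closest works are [1] and its sequels. The upper-bounds of [1] hold for all $\rho>0$, while its lower-bounds assume $\rho\ge1$. The multitask analysis in [2] notes that, for *some* classes, its lower-bound extends to $\rho<1$. In [3], exponents are replaced by general moduli of transfer. The dimension-dependent lower-bound given there for arbitrary VC classes assumes a modulus bound $f$ with $\alpha f(\epsilon)\lesssim f(\alpha\epsilon)$ for $\alpha\le1$, which excludes super-transfer. The source-only guarantees in these works pass through the source error, so they are vacuous for $\mathcal M_k$.

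A second line of work handles rich classes through additional regularity, such as smoothness conditions in nonparametric transfer [4], or product distributions for monotone and convex classifiers [5]. The latter also uses a grid built from the sample. Beneficial shifts are studied in [6], where the source is chosen by design and the emphasis is on computation. In our setting it is the worst source with a given exponent.

Several ingredients come from elsewhere. The duality argument in Lemma 2 is the classical square-root bound on the load of a quorum system [7, 8], and the rows and columns in Theorem 1 are the extremal configuration familiar from that subject. The analysis of ERM rests on a count of empty orthants [9, 10]. Theorem 5 is close in spirit to dimension-free estimation of discrete distributions in $\ell_p$, $p>1$ [11].

## 2 Setup and Definitions

Let $\mathcal H$ be a class of measurable maps $\mathcal X\to\{0,1\}$. For a distribution $D$ of $(X,Y)$, write $R_D(h)\doteq D(h(X)\ne Y)$ and $\mathcal E_D(h)\doteq R_D(h)-\inf_{h'\in\mathcal H}R_D(h')$. We use the same letter for a distribution and its marginal on $\mathcal X$.

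A learner, possibly improper or randomized, receives independent labeled samples $S_P\sim P^{n_P}$ and $S_Q\sim Q^{n_Q}$. Unless stated otherwise, $n_Q=0$ and $n\doteq n_P\ge2$. Points with label $1$ are *positive*, and the others are *negative*.

On $\mathbb R^k$, we write $x\le x'$ if $x_i\le x_i'$ for all $i\in[k]$. The class $\mathcal M_k$ consists of the Borel classifiers with $h(x)\le h(x')$ whenever $x\le x'$. We always take $k\ge2$. A *box* is a product of intervals of any kind.

**Distributional Conditions.** Our main results concern the noiseless, or realizable, case.

**(RE)** *There is $h^*\in\mathcal H$ such that $Y=h^*(X)$ almost surely under both $P$ and $Q$.*

Results that allow noise use the Bernstein condition on the source, as in [1]. It is vacuous for $\beta=0$.

**(NC)** *For given $\beta\in[0,1]$ and $C\ge1$, some minimizer $h^*$ of $R_P$ over $\mathcal H$ satisfies $P(h\ne h^*)\le C\,\mathcal E_P(h)^\beta$ for all $h\in\mathcal H$.*

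## 3 Critical Exponents

**Definition 1** ([1]). The pair $(P,Q)$ has **transfer-exponent** $\rho>0$, with constant $C\ge1$, if $\mathcal E_Q(h)^\rho\le C\,\mathcal E_P(h)$ for all $h\in\mathcal H$.

We write $s\doteq1/\rho$ throughout. Under (RE), the condition coincides with the marginal transfer condition of [1], and reads
$$Q(h\ne h^*)\le\big(C\,P(h\ne h^*)\big)^{s}\qquad\forall h\in\mathcal H.\tag{1}$$

**Definition 2.** Let $\mathcal F(\mathcal H,\rho,C)$ be the set of pairs satisfying (RE) and (1). We call $\mathcal H$ **$\rho$-learnable** if, for every $C\ge1$,
$$\inf_{\hat h}\ \sup_{(P,Q)\in\mathcal F(\mathcal H,\rho,C)}\mathbb E\,\mathcal E_Q(\hat h)\longrightarrow0\quad\text{as }n\to\infty .$$
The **critical exponent** $\rho^*(\mathcal H)$ is the supremum of all such $\rho$, or $0$ if there is none.

The set $\mathcal F$ grows with $\rho$, so $\mathcal H$ is $\rho$-learnable for all $\rho<\rho^*$. Classes of finite VC dimension have $\rho^*=\infty$. All others have $\rho^*\le1$, since $\rho=1$ allows $P=Q$.

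### 3.1 Examples

**Example 1.** (An unlearnable source) Let $h^*\in\mathcal M_k$ be $1$ above the hyperplane $\sum_ix_i=0$, be $0$ below it, and be arbitrary on it. Let half of $P$ be uniform on $[-2,2]^k$, and let the other half be any distribution on the hyperplane. Let $Q$ have density proportional to $|\sum_ix_i|^a$ on $[-1,1]^k$, with $a\ge0$.

A monotone $h$ that errs at a point of $[-1,1]^k$ with $|\sum_ix_i|=t$ also errs on an open cube of side $t/k$, so $\mathcal E_P(h)\gtrsim t^k$. Since $Q(|\sum_iX_i|\le t)\lesssim t^{a+1}$, the pair has exponent $k/(a+1)$, which can be arbitrarily small. Yet every finite subset of the hyperplane is shattered, so no learner can guarantee source error below $1/4$.

**Example 2.** (Independent support) Let $X$ be drawn from $Q$ conditioned on a positive label. Suppose $X$ lies above $q$ independent positive points $Z_1,\dots,Z_q$, and $P$ contains the uniform mixture of their laws as a component. A monotone classifier that errs on $X$ must err on every $Z_i$. Its target error on positives is therefore $O(\mathcal E_P(h)^q)$. This mechanism drives our lower-bound for $\mathcal M_k$.

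**Example 3.** (No exponent suffices) Let $\mathcal H$ be the parities on finitely supported binary sequences, and let $P=Q$ be uniform on the first $d$ bits. All errors are $0$ or $1/2$, so (1) holds with $C=2$ for every $\rho$. Letting $d\to\infty$ shows that $\rho^*(\mathcal H)=0$.

## 4 Lower-Bounds

The first construction applies Example 2 to both labels at once. Coordinates are arranged in a $q\times q$ array of pairs. Positive target points are supported by their rows, and negative ones by their columns. Since every row meets every column, the two kinds of support can coexist under a monotone labeling that the sample does not reveal. Proofs for this section are in Appendix B.

**Theorem 1** (Monotone Lower-bound). *Let $q=\lfloor\sqrt{k/2}\rfloor$ and $\rho\ge1/q$. For all $n_P,n_Q$ and every learner $\hat h=\hat h(S_P,S_Q)$,*
$$\sup_{(P,Q)\in\mathcal F(\mathcal M_k,\rho,2)}\mathbb E\,\mathcal E_Q(\hat h)\ge\frac12 .$$

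The second bound applies to every class. For $1\le d\le\infty$ and $m\doteq\min\{d,n\}$, define
$$\epsilon(n,d)\doteq\max\Big\{n^{-s/(2-\beta)},\ \ m^{1-s}\,(m/n)^{s/(2-\beta)}\Big\}.$$

**Theorem 2** (General Lower-bound). *Let $\rho<1$ and $\beta\in[0,1]$, and let $\mathcal H$ have VC dimension at least $d+1$. For every learner $\hat h(S_P)$:*

1. *some pair in $\mathcal F(\mathcal H,\rho,2)$ has $\mathbb E\,\mathcal E_Q(\hat h)\ge m\,n^{-s}/4$;*
2. *some pair with exponent $\rho$ and satisfying (NC), both with constant $2$, has $\mathbb E\,\mathcal E_Q(\hat h)\ge2^{-s-2}\,\epsilon(n,d)$.*

**Remark 1** (Tightness). For $d\le n$, the upper-bound of [1] is $\tilde O((d/n)^{s/(2-\beta)})$, which exceeds $\epsilon(n,d)$ by a power of $d$. Theorem 5 shows that $\epsilon(n,d)$ is attained by the class of all classifiers on $d+1$ points. Hence the restriction $\rho\ge1$ in Theorem 1 of [1] cannot be removed.

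**Remark 2** (A Gap in Rates). Under (RE) with $\rho<1$, every class of finite VC dimension has rate $\tilde O(n^{-s})$ by [1], and every other class has rate $\Omega(n^{1-s})$. No intermediate power of $n$ occurs.

## 5 Upper-Bounds

We use the relative deviation bound of Vapnik and Chervonenkis [12] (see Lemma 1 of [1]), applied to four families of sets of VC dimension at most $2k$. Here $\hat P$ is the empirical measure of $S_P$.

**Lemma 1.** *Fix $h^*$ and $\delta\in(0,1)$, and let $A_n\doteq(k\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, every set $F=B\cap\{h^*=y\}$, with $B$ a box or an open halfspace of $\mathbb R^k$ and $y\in\{0,1\}$, satisfies*
$$P(F)\le2\hat P(F)+cA_n,$$
*where $c$ is a universal constant.*

The procedure uses three constructions.

**Cells and corners.** Let $M\doteq\lceil A_n^{-1/(k+1)}\rceil$. On each axis, call *cut points* the order statistics of the sample with ranks $\lceil jn/M\rceil$, $j\in[M]$. Call *gaps* the open intervals that remain when the cut points are removed. Each axis is thus split into at most $3M$ *pieces*, each a cut point or a gap. A *cell* is a product of pieces.

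If a cell contains positive sample points, its *lower corner* is their coordinatewise minimum. If it contains negative sample points, its *upper corner* is their coordinatewise maximum. Corners lie in their own cell.

**Close coordinates.** For $z,x\in\mathbb R^k$, let $T(z,x)$ be the set of $i$ such that $z_i$ and $x_i$ lie in a common gap of axis $i$. Define
$$\mathcal T_1(x)\doteq\{T(\ell,x):\ell\text{ a lower corner},\ \ell\le x\},\qquad \mathcal T_0(x)\doteq\{T(u,x):u\text{ an upper corner},\ u\ge x\}.$$

**Fractional covers.** For a family $\mathcal T$ of subsets of $[k]$, let
$$\tau(\mathcal T)\doteq\min\Big\{\sum_{i=1}^kw_i\ :\ w\ge0,\ \ \sum_{i\in T}w_i\ge1\ \ \forall T\in\mathcal T\Big\}.$$
In particular, $\tau=0$ for the empty family, and $\tau=\infty$ if $\emptyset\in\mathcal T$. Finally, set $\kappa\doteq\sqrt{k/2}$.

> **Algorithm 1.** Given $x$:
>
> 1. If $x$ lies above a positive sample point, return $1$.
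> 2. If $x$ lies below a negative sample point, return $0$.
> 3. Otherwise, return $1$ if and only if $\tau(\mathcal T_1(x))>\kappa$.

The number $\tau(\mathcal T_1(x))$ measures how many independent pieces of support a positive label at $x$ could have, in the sense of Example 2. We will see that (1) forces this number to exceed $\kappa$ for the correct label at most target points, and that it never exceeds $\kappa$ for both labels.

**Theorem 3** (Monotone Upper-bound). *Let $\rho<\sqrt{2/k}$ and $(P,Q)\in\mathcal F(\mathcal M_k,\rho,C)$. With probability at least $1-\delta$, the output $\hat h$ of Algorithm 1 satisfies*
$$\mathcal E_Q(\hat h)\le C'\,A_n^{\left(1/\rho-\sqrt{k/2}\right)/(k+1)},$$
*where $C'$ depends only on $k,\rho,C$.*

Taking $\delta=1/n$ and combining with Theorem 1 gives the main result.

**Corollary 1.** *We have $\sqrt{2/k}\le\rho^*(\mathcal M_k)\le1/\lfloor\sqrt{k/2}\rfloor$. If $k=2q^2$ for an integer $q$, then $\mathcal M_k$ is $\rho$-learnable if and only if $\rho<1/q$.*

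**Remark 3** (Algorithm 1 is an ERM). If $\ell\le x\le x'$, then $T(\ell,x')\subseteq T(\ell,x)$. Every fractional cover of $\mathcal T_1(x')$ therefore covers $\mathcal T_1(x)$, and the rule in Step 3 is monotone. Steps 1 and 2 preserve monotonicity, so $\hat h\in\mathcal M_k$, and $\hat h$ fits the sample. The procedure uses neither $\rho$ nor $C$, and each prediction takes one linear program in $k$ variables.

The proof rests on two lemmas. The first holds for every sample labeled by some $h^*\in\mathcal M_k$.

**Lemma 2.** *For every $x$, $\min\{\tau(\mathcal T_1(x)),\tau(\mathcal T_0(x))\}\le\kappa$.*

*Proof.* We first show that any $T\in\mathcal T_1(x)$ and $T'\in\mathcal T_0(x)$ share at least two coordinates. Write $T=T(\ell,x)$ and $T'=T(u,x)$ with $\ell\le x\le u$, and suppose $T\cap T'\subseteq\{i\}$ for some $i$. Choose a positive sample point $z$ in the cell of $\ell$ with $z_i=\ell_i$, and a negative sample point $z'$ in the cell of $u$ with $z_i'=u_i$. Then $z_i\le z_i'$.

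For $j\ne i$, the numbers $\ell_j\le u_j$ do not lie in a common gap, since that gap would contain $x_j$ and give $j\in T\cap T'$. So either both equal the same cut point, or the piece of $\ell_j$ lies entirely to the left of the piece of $u_j$. In both cases $z_j\le z_j'$. Thus $z\le z'$, contradicting the monotonicity of $h^*$.

If either family is empty, the lemma is immediate. Otherwise neither contains $\emptyset$. By linear programming duality, there are weights $\lambda_T\ge0$ on $\mathcal T_1(x)$, summing to $\tau(\mathcal T_1(x))$, with $\sum_{T\ni i}\lambda_T\le1$ for every $i$. Take weights $\lambda'_{T'}$ on $\mathcal T_0(x)$ in the same way. Then
$$2\,\tau(\mathcal T_1(x))\,\tau(\mathcal T_0(x))\le\sum_{T,T'}\lambda_T\lambda'_{T'}|T\cap T'|=\sum_{i=1}^k\Big(\sum_{T\ni i}\lambda_T\Big)\Big(\sum_{T'\ni i}\lambda'_{T'}\Big)\le k.\qquad\square$$

The second lemma applies the transfer condition to a random perturbation of $h^*$.

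**Lemma 3.** *Under the assumptions of Theorem 3, suppose $A_n\le1$ and the event of Lemma 1 holds. For $y\in\{0,1\}$ and a constant $C''$ depending only on $k,\rho,C$,*
$$Q\{x:\ h^*(x)=y,\ \tau(\mathcal T_y(x))\le\kappa\}\le C''M^{\kappa-s}.$$

*Proof.* We treat $y=1$. The other case follows by reversing the order and exchanging the labels. The sample is fixed throughout. Note that $A_n\le(2/M)^{k+1}$.

*– Consequences of Lemma 1.* Each gap $G$ of axis $i$ contains the $i$-th coordinate of at most $n/M$ sample points, so $P(X_i\in G)\le2/M+2cA_n$.

Next, let $E$ be the set of $z$ with $h^*(z)=1$ such that the cell of $z$ either has no lower corner, or has a lower corner $\ell\not\le z$. In a cell with lower corner $\ell$, the set $E$ is the union over $i$ of the sets $\{z\text{ in the cell}:z_i<\ell_i,\ h^*(z)=1\}$. In any other cell it is the whole positive part. Each of these sets is a box intersected with $\{h^*=1\}$ and contains no sample point. Hence $P(E)\le k(3M)^kcA_n$. For a constant $b$ depending only on $k$, we therefore have
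$$P(X_i\in G)\le b/M\ \text{ for every gap }G\text{ of every axis }i,\qquad P(E)\le b/M.\tag{2}$$

*– A random classifier.* Fix a family $\mathcal T$ with $\tau(\mathcal T)\le\kappa$ and an optimal fractional cover $w$. Let $B\doteq\{x:\mathcal T_1(x)=\mathcal T\}$. Independently *mark* each gap of each axis $i$ with probability $M^{-w_i}$. Call $x\in B$ *selected* if each of its coordinates is a cut point or lies in a marked gap.

Let $D$ be the set of points lying below some selected point. It is downward closed and is a finite union of boxes. Thus $h\doteq h^*\cdot\mathbb 1_{\mathbb R^k\setminus D}$ belongs to $\mathcal M_k$, and $\{h\ne h^*\}=D\cap\{h^*=1\}$. Expectations below are over the marks.

*– Its target error.* Each $x\in B$ is selected with probability at least $\prod_iM^{-w_i}\ge M^{-\kappa}$. Therefore
$$\mathbb E\,Q(h\ne h^*)\ge M^{-\kappa}\,Q(B\cap\{h^*=1\}).\tag{3}$$

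*– Its source error.* For $T\in\mathcal T$, let $W_T$ be the set of $z$ such that $z_i$ lies in a marked gap for every $i\in T$. Take $z\in\{h\ne h^*\}\setminus E$. The lower corner $\ell$ of its cell satisfies $\ell\le z\le x$ for some selected $x$. Since $\ell$ and $z$ share a cell, $T(z,x)=T(\ell,x)\in\mathcal T$. Since $x$ is selected, $z\in W_{T(z,x)}$. It follows that
$$P(h\ne h^*)\le P(E)+\sum_{T\in\mathcal T}P(W_T).\tag{4}$$

Let $r=\lceil s\rceil$, and draw $Z_1,\dots,Z_r$ from $P$, independently of each other and of the marks. Then $\mathbb E\,P(W_T)^r=\Pr(Z_1,\dots,Z_r\in W_T)$. Reveal the points one at a time, each followed by the marks of the gaps containing its coordinates.

Given the past, (2) shows that $Z_j$ has a coordinate in an already inspected gap with probability at most $rkb/M$. If it has none, the relevant marks are fresh, and $Z_j\in W_T$ with probability at most $\prod_{i\in T}M^{-w_i}\le1/M$. Hence
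$$\mathbb E\,P(W_T)^r\le\big((1+rkb)/M\big)^r.$$
Since $1\le s\le r$, Minkowski's inequality with (2) and (4) gives
$$\mathbb E\,P(h\ne h^*)^s\le(b'/M)^s,\qquad b'\doteq b+2^k(1+rkb).\tag{5}$$

*– Conclusion.* Condition (1) holds for every realization of $h$. Taking expectations and using (3) and (5), we get $Q(B\cap\{h^*=1\})\le(Cb')^sM^{\kappa-s}$. Summing over the at most $2^{2^k}$ families $\mathcal T$ completes the proof. $\square$

*Proof of Theorem 3.* The bound is trivial if $A_n>1$, so assume $A_n\le1$ and the event of Lemma 1. Steps 1 and 2 never err. If Step 3 errs at a positive $x$, then $\tau(\mathcal T_1(x))\le\kappa$. If it errs at a negative $x$, then $\tau(\mathcal T_1(x))>\kappa$, and Lemma 2 gives $\tau(\mathcal T_0(x))\le\kappa$. By Lemma 3 and $s>\kappa$,
$$\mathcal E_Q(\hat h)\le2C''M^{\kappa-s}\le2C''A_n^{(s-\kappa)/(k+1)}.\qquad\square$$

## 6 The Cost of Arbitrary Tie-Breaking

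For VC classes with $\rho\ge1$ and no target data, any source ERM is minimax optimal up to logarithms [1]. We now show that Step 3 of Algorithm 1 cannot be replaced by an arbitrary choice. The proof is in Appendix C.

**Theorem 4** (Worst-case ERM). *Let $r=\lfloor k/2\rfloor$ and $\rho>0$.*

1. *For $(P,Q)\in\mathcal F(\mathcal M_k,\rho,C)$, with probability at least $1-\delta$, every $\hat h\in\mathcal M_k$ that fits $S_P$ has $\mathcal E_Q(\hat h)\le C'n^{r}A_n^{s}$, where $C'$ depends only on $k,\rho,C$.*
2. *For some $(P,Q)\in\mathcal F(\mathcal M_k,\rho,1)$, the smallest $\hat h\in\mathcal M_k$ that fits $S_P$ has $\mathbb E\,\mathcal E_Q(\hat h)\ge\frac14\min\{1,n^{r-s}\}$.*

So all ERMs learn $\mathcal M_k$ if and only if $\rho<1/\lfloor k/2\rfloor$. For $k\in\{2,3\}$, Theorems 2 and 4 give $\rho^*=1$, and a minimax rate of $n^{1-1/\rho}$ up to logarithms for every $\rho<1$. For $k\ge4$, Algorithm 1 succeeds on a strictly larger range of exponents. In dimension $200$, for instance, it needs $\rho<1/10$, which is optimal, while an arbitrary ERM needs $\rho<1/100$.

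Two questions remain open for $k\ge4$: the exact value of $\rho^*$ when $k/2$ is not a perfect square, and the optimal power of $n$ below the threshold.

## A Additional Results

The results of this appendix are proved in Appendix D.

### A.1 Dependence on the VC Dimension

Among classes of a given VC dimension, the class of all classifiers on a set is essentially the easiest under super-transfer. Each point can be flipped on its own, so the transfer condition applies point by point.

**Theorem 5.** *Let $\mathcal H$ consist of all classifiers on a countable set of size $d+1\le\infty$. Suppose $(P,Q)$ has exponent $\rho<1$ and satisfies (NC), both with constant $C$. Then every source ERM satisfies*
$$\mathbb E\,\mathcal E_Q(\hat h)\le C'\,\epsilon(n,d),$$
*with an additional factor $\log(2m)$ in the single case $\rho=\frac{1-\beta}{2-\beta}$. The constant $C'$ depends only on $\rho,\beta,C$.*

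For $\rho<\frac{1-\beta}{2-\beta}$ the rate is $n^{-s/(2-\beta)}$, whatever the value of $d$. An infinite domain is then no harder than two points.

### A.2 Convex Sets

Let $\mathcal K_k$ be the class of indicators of Borel convex subsets of $\mathbb R^k$.

**Proposition 1.** *We have $1/\lfloor k/2\rfloor\le\rho^*(\mathcal K_k)\le1/\lfloor\sqrt{k/2}\rfloor$. The convex hull of the positive sample points satisfies the bound of Theorem 4(1). In particular, for $k\in\{2,3\}$ and $\rho<1$, the minimax rate is $n^{1-1/\rho}$ up to logarithms.*

### A.3 Label Noise

Algorithm 1 uses the fact that a region without positive sample points has little positive mass. Noise obscures this information, because a finely varying deterministic labeling looks like a random one.

**Proposition 2.** *Let $\mathcal H=\mathcal M_2$ and $\rho>0$. Consider the pairs with exponent $\rho$ and constant $8$ for which $P$ and $Q$ share a monotone Bayes classifier and $|2P(Y=1\mid X)-1|\ge1/2$. For every $n$ and every learner $\hat h(S_P)$, the supremum of $\mathbb E\,\mathcal E_Q(\hat h)$ over these pairs is at least $1/2$.*

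## B Lower-Bounds Proofs

*Proof of Theorem 1.* In this proof let $n=n_P+n_Q$, and let $N>2n$ be even.

*– Points.* Group $2q^2$ of the coordinates into *blocks* of two, indexed by $(i,j)\in[q]^2$. Set all other coordinates to $0$. A block *holds the value* $a\in[N]$ if it equals $(a,-a)$. Distinct values are incomparable, and all lie between $(-N,-N)$ and $(N,N)$. We use three kinds of points:

- A *full point* holds a value in every block.
- A *row point* holds values in the blocks of one row, and equals $(-N,-N)$ in the other blocks.
- A *column point* holds values in the blocks of one column, and equals $(N,N)$ in the other blocks.

Each full point lies above its $q$ row points and below its $q$ column points.

*– Labels.* For each block choose $\Sigma_{ij}\subset[N]$ of size $N/2$. Call these values positive for the block, and the remaining values negative. Call a point positive (negative) if all the values it holds are positive (negative). Let $h_\Sigma\in\mathcal M_k$ be the indicator of lying above some positive row point.

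A positive row point and a negative column point hold different values in their common block, so the first does not lie below the second. Hence $h_\Sigma=0$ on negative column points, and thus on negative full points. Also $h_\Sigma=1$ on positive row points and positive full points.

*– Distributions.* Let $P_1$ be uniform on positive row points and $P_0$ uniform on negative column points. Let $Q_1$ and $Q_0$ be uniform on positive and negative full points. Set $P=(P_0+P_1)/2$ and $Q=(Q_0+Q_1)/2$, with labels given by $h_\Sigma$.

*– Verifying the exponent.* Let $h$ be monotone, and let $t_i$ be the fraction of the positive row points of row $i$ on which $h=0$. The $q$ row points of $X\sim Q_1$ are independent, and $h(X)=0$ forces $h=0$ on all of them. Thus
$$Q_1(h=0)\le\prod_it_i\le\Big(\frac1q\sum_it_i\Big)^q=P_1(h=0)^q .$$
Likewise $Q_0(h=1)\le P_0(h=1)^q$. It follows that $\mathcal E_Q(h)\le(2\mathcal E_P(h))^q$, and so $\mathcal E_Q(h)^\rho\le\mathcal E_Q(h)^{1/q}\le2\mathcal E_P(h)$.

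*– Bounding the risk.* Draw the sets $\Sigma_{ij}$ independently and uniformly. The samples reveal the signs of at most $n$ values per block, and their likelihood is the same for all $\Sigma$ consistent with those signs. Given the samples, the $\Sigma_{ij}$ are therefore independent and uniform among consistent sets. An unseen value has each sign with conditional probability at least $(N/2-n)/N$.

Let $(X,Y)\sim Q$ be a test point. For each full point $x$ holding only unseen values, and each $y\in\{0,1\}$,
$$\Pr(X=x,\,Y=y\mid S_P,S_Q)\ge\frac12\Big(\frac2N\cdot\frac{N/2-n}N\Big)^{q^2}.$$
There are at least $(N-n)^{q^2}$ such points. So every learner errs with probability at least $\frac12(1-2n/N)^{2q^2}$. Now let $N\to\infty$. $\square$

*Proof of Theorem 2.* Take shattered points $x_0,\dots,x_m$. In both constructions $x_0$ has label $1$ and carries all remaining mass, which under $P$ is at least $1/2$. A classifier that errs at $x_0$ then has $2\mathcal E_P(h)\ge1$, and satisfies all the required inequalities. We need only check the other classifiers.

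*– Part 1.* For $i\in[m]$ let $P(x_i)=1/(2n)$ and $Q(x_i)=n^{-s}$, and choose the labels $h^*(x_i)$ independently and uniformly. A classifier erring at $l$ of these points has $\mathcal E_Q=l\,n^{-s}\le(l/n)^s=(2\mathcal E_P)^s$. Each $x_i$ is absent from the sample with probability at least $1/2$, and is then misclassified with probability $1/2$. The average risk is at least $m\,n^{-s}/4$.

*– Part 2.* Fix $j\in\{1,m\}$, let $\alpha=(j/n)^{1/(2-\beta)}\le1$, and let $\sigma\in\{\pm1\}^j$. For $i\in[j]$ set
$$P(x_i)=\frac{\alpha^\beta}{2j},\qquad P(Y=1\mid x_i)=\frac12+\frac{\sigma_i\alpha^{1-\beta}}4,\qquad Q(x_i)=\Big(\frac\alpha{2j}\Big)^s.$$
Under $Q$, the label of $x_i$ is $(1+\sigma_i)/2$. A classifier that disagrees with the Bayes classifier $h^*$ at $l$ of these points has $\mathcal E_P=l\alpha/(4j)$. Hence
$$P(h\ne h^*)=\frac{l\alpha^\beta}{2j}\le\tfrac12(4\mathcal E_P)^\beta\le2\mathcal E_P^\beta,\qquad\mathcal E_Q=l\Big(\frac{\alpha}{2j}\Big)^s\le(2\mathcal E_P)^s.$$

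For $0\le v\le1/2$, the KL-divergence between the Bernoulli laws with means $(1\pm v)/2$ is $v\log\frac{1+v}{1-v}\le4v^2$. Changing one $\sigma_i$ therefore changes the law of $S_P$ by at most $n\alpha^{2-\beta}/(2j)=1/2$ in KL-divergence, and by at most $1/2$ in total variation by Pinsker's inequality. For uniform $\sigma$, each $x_i$ is then misclassified with probability at least $1/4$. The average risk is at least
$$\frac j4\Big(\frac{\alpha}{2j}\Big)^s=2^{-s-2}\,j^{1-s}(j/n)^{s/(2-\beta)}.$$
Take the better of $j=1$ and $j=m$. $\square$

## C Proofs for Worst-case ERM

We use the following known bound [9, 10].

**Lemma 4.** *Given at most $n$ points of $\mathbb R^k$, the set of $x$ lying above none of them is a union of at most $c_kn^{\lfloor k/2\rfloor}$ orthants $\prod_i(-\infty,a_i)$, with $a_i\in\mathbb R\cup\{\infty\}$.*

*Proof of Theorem 4.*

*– Part 1.* Assume the event of Lemma 1, and apply Lemma 4 to the positive sample points. Every false negative of $\hat h$ lies in $O\cap\{h^*=1\}$ for one of the resulting orthants $O$. This set contains no sample point, so its $P$-mass is at most $cA_n$. It is also exactly the error set of the monotone classifier $h^*\cdot\mathbb 1_{\mathbb R^k\setminus O}$. By (1), its $Q$-mass is at most $(CcA_n)^s$. Sum over the orthants, and treat false positives symmetrically.

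*– Part 2.* Let $h^*\equiv1$. Use $r$ blocks with values in $[n]$, encoded as in the proof of Theorem 1. Let $P$ be uniform on the $rn$ points that hold a value in one block and equal $(-n,-n)$ in the others. Let $Q$ spread mass $\omega\doteq\min\{1,n^{r-s}\}$ uniformly over the $n^r$ full points, and put the rest on $x^\top\doteq(n,\dots,n)$.

Let $h$ be monotone and $t=\mathcal E_P(h)$. If $h(x^\top)=0$, then $t=1$ and (1) holds. Otherwise $\mathcal E_Q(h)\le\omega t^r$, by independence of the blocks as in Theorem 1. Moreover, $\mathcal E_Q(h)>0$ forces a source error in every block, so that $t\ge1/n$. For $t\in[1/n,1]$ we have $\omega t^r\le t^s$. Hence (1) holds with $C=1$.

The smallest consistent classifier labels a full point $1$ only if one of the $r$ source points below it was sampled. These have total mass $1/n$. Its expected error is therefore at least $\omega(1-1/n)^n\ge\omega/4$. $\square$

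## D Proofs for Additional Results

*Proof of Theorem 5.* Write $p_x=P(x)$, $v_x=|2P(Y=1\mid x)-1|$ and $e_x=p_xv_x$. Then $\mathcal E_P(h)=\sum_{x:h(x)\ne h^*(x)}e_x$. Since $\mathcal E_Q(h^*)=0$, the classifier $h^*$ is also Bayes for $Q$, and $\mathcal E_Q$ is a sum of nonnegative terms in the same way. Flipping $h^*$ at $x$ alone shows that the term at $x$ is at most $(Ce_x)^s$.

An ERM takes a majority vote at each point. For $e_x>0$, Chernoff's bound gives
$$\Pr(\hat h(x)\ne h^*(x))\le\Big(1-p_x+p_x\sqrt{1-v_x^2}\Big)^n\le\exp(-t_x/2),\qquad t_x\doteq ne_x^2/p_x.$$

For an integer $t\ge1$, let $G_t=\{x:e_x>0,\ t_x\le t\}$. Let $J\subseteq G_t$ have $j$ elements, and put $e(J)=\sum_{x\in J}e_x\le1$. By the Cauchy–Schwarz inequality, and (NC) applied to $h^*$ flipped on $J$,
$$e(J)^2\le\frac{tj}nP(J)\le\frac{Ctj}n\,e(J)^\beta .$$
So the $j$-th largest $e_x$ in $G_t$ is at most $Ct\,j^{-1}\min\{1,j/n\}^{1/(2-\beta)}$. Grouping points according to $t=\lceil t_x\rceil$, we obtain
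$$\mathbb E\,\mathcal E_Q(\hat h)\le C^{2s}\Big(\sum_{t\ge1}t^s\exp\big(-\tfrac{t-1}2\big)\Big)\sum_{j\le d+1}j^{-s}\min\{1,j/n\}^{s/(2-\beta)}.$$

Let $\theta=s(1-\beta)/(2-\beta)$. In the last sum, the terms with $j\le n$ equal $j^{-\theta}n^{-s/(2-\beta)}$, and there are at most $2m$ of them. They sum to $O(\max\{1,m^{1-\theta}\}\,n^{-s/(2-\beta)})=O(\epsilon(n,d))$, with an additional factor $\log(2m)$ if $\theta=1$. Terms with $j>n$ occur only when $m=n$, and sum to $O(n^{1-s})=O(\epsilon(n,d))$. $\square$

*Proof of Proposition 1.*

*– Upper-bound.* By the upper bound theorem [13], the convex hull of at most $n$ points is an intersection of $O(n^{\lfloor k/2\rfloor})$ closed halfspaces. The hull of the positive sample points has no false positives. Its false negatives lie in the sets $O\cap\{h^*=1\}$, where $O$ ranges over the complementary open halfspaces. Since $h^*\cdot\mathbb 1_{\mathbb R^k\setminus O}\in\mathcal K_k$, the argument of Theorem 4(1) applies. For $k\in\{2,3\}$, the matching rate is given by Theorem 2(1) with $d=\infty$.

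*– Embedding monotone classifiers.* Let $V\subset\mathbb Z^k$ be the finite set of all full, row and column points in the proof of Theorem 1, and let $L=|V|+1$. Write $L^v=(L^{v_1},\dots,L^{v_k})$, and define the injective map $\phi(v)=L^v/(1+\sum_iL^{v_i})$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. Let $K_\Sigma$ be the convex hull of the $\mathbf e_i$ and of the points $\phi(v)$ with $v\in V$ and $h_\Sigma(v)=1$. We need two facts.

First, if $v\le v'$, then $L^{v'}-L^v$ is a nonnegative combination of the $\mathbf e_i$. Hence $\phi(v')\in\mathrm{conv}\{\phi(v),\mathbf e_1,\dots,\mathbf e_k\}$.

Second, suppose $v'\in V$ and $\phi(v')\in K_\Sigma$. Applying the affine map $z\mapsto(z,1-\sum_iz_i)$ and rescaling gives
$$(L^{v'},1)=\sum_{v:\,h_\Sigma(v)=1}\lambda_v(L^v,1)+\sum_i\mu_i(\mathbf e_i,0),\qquad\lambda,\mu\ge0.$$
The $\lambda_v$ sum to $1$, so one of them exceeds $1/L$. For that $v$ we have $L^{v_i}<L^{v'_i+1}$ for all $i$. Thus $v\le v'$, and $h_\Sigma(v')=1$. This shows that $\mathbb 1_{K_\Sigma}\circ\phi=h_\Sigma$ on $V$.

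*– Lower-bound.* Take $(P,Q)$ from Theorem 1. Let $Q'$ be the image of $Q$ under $\phi$. Let $P'$ be the equal mixture of the image of $P$ and the uniform distribution on the $\mathbf e_i$. Both are labeled by $K_\Sigma$.

A convex $h$ that omits some $\mathbf e_i$ has $\mathcal E_{P'}(h)\ge1/(2k)$. For any other convex $h$, the first fact shows that $h\circ\phi$ is monotone on $V$, so $\mathcal E_{Q'}(h)^\rho\le4\mathcal E_{P'}(h)$ for $\rho\ge1/q$. Hence $(P',Q')\in\mathcal F(\mathcal K_k,\rho,2k)$. Samples from $P'$ and $Q'$ can be simulated from samples of $P$ and $Q$ without knowing $\Sigma$, so the bound of Theorem 1 carries over. $\square$

*Proof of Proposition 2.* Let $N$ be a multiple of $4$, and let $z_a=(a,N+1-a)$ for $a\in[N]$. The source marginal is uniform on the $2N$ points $\pm z_a$, and the target marginal is the point mass at the origin. Let $\Sigma\subset[N]$ be a uniformly random set of size $N/4$.

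In the first scenario, the target label is $1$. Under $P$, the label at $z_a$ is Bernoulli$(3/4)$, and the label at $-z_a$ is $\mathbb 1\{a\in\Sigma\}$. The indicator of lying above some $-z_a$ with $a\in\Sigma$ is a monotone Bayes classifier for both $P$ and $Q$. A monotone $h$ with $h(0)=0$ errs at all these points, so $\mathcal E_P(h)\ge1/8$. Thus $\mathcal E_Q(h)^\rho\le8\,\mathcal E_P(h)$ for every monotone $h$.

In the second scenario, the target label is $0$. The label at $-z_a$ is Bernoulli$(1/4)$, and the label at $z_a$ is $\mathbb 1\{a\notin\Sigma\}$. The same conditions hold by symmetry.

Fix $n$ and let $N\to\infty$. The sample points are distinct with probability tending to $1$. In both scenarios, the conditional law of their labels then tends to that of independent variables, Bernoulli$(3/4)$ at the points $z_a$ and Bernoulli$(1/4)$ at the points $-z_a$. The total variation distance between the two laws of $S_P$ therefore tends to $0$. So the learner mislabels the origin with probability at least $1/2-o(1)$ in one of the two scenarios. $\square$
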